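# Sequential Server Allocation to Parallel Queues With Random Connectivity: The Optimal Order, and the Minimum Backlog to Within a Constant per Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L$ statistically identical queues that share $K$ servers. In each time slot, each queue-server link is ON with probability $p$, independently of the others. A *sequential* policy knows in advance only how many queues each server can reach, and it inspects and allocates the servers one at a time. For Bernoulli arrivals, we prove that the Least Connected Server First/Longest Connected Queue (LCSF/LCQ) policy is stochastically optimal among sequential policies.

We then determine the minimum mean backlog over *all* policies to within a constant number of packets per queue. Suppose that $1/L\le p<1$, and that arrivals are i.i.d. batches of size at most $B$, with mean $\lambda$ and variance at least $\lambda/L$. At load $1-\varepsilon\in[0.9,1)$ the minimum equals

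$$\frac{\sigma^2}{2\delta}+\frac{L}{\theta}\log\min\{L,1/\varepsilon\}+O(L).$$

Here $\delta$ and $\sigma^2$ are the mean and variance of the spare capacity in a slot, $\theta$ solves an explicit scalar equation, and the error constant depends only on $B$. Under the same assumptions and at every load below one, giving each server in turn to its longest connected queue is within $O(1)$ packets per queue of the optimum. It is within $O(1+w)$ packets per queue of any policy that foresees $w$ slots. For Bernoulli arrivals LCSF/LCQ has the same guarantees, and the order of its additive gap cannot be improved in general.

## 1. Introduction, Model Description and Prior Research

A multi-channel wireless downlink assigns many channels to many users in every slot, and each channel is usable by only some of the users. The assignment can be solved jointly, as a matching problem. A much simpler method takes the channels one at a time and gives each to the longest queue that can use it.

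Al-Zubaidy, Lambadaris and Viniotis [1] proposed a rule of the second kind, which starts from the least connected channel. Their simulations could not distinguish it from the joint solution. This article asks whether that order is the right one, and how much the simple method can lose as the size and load of the system grow. Answering the second question requires finding the optimal backlog itself.

### 1.1 Model Description

There are $L\ge2$ queues and $K\ge1$ servers. Let $X_i(n)$ be the number of packets left in queue $i$ at the beginning of slot $n$. The initial state is fixed.

In slot $n$, queue $i$ first receives $Z_i(n)$ packets. These numbers are i.i.d. copies of a variable $Z\in\{0,\dots,B\}$ with mean $\lambda>0$. Arrivals are *Bernoulli* if $B=1$.

Queue $i$ is connected to server $j$ if $G_{i,j}(n)=1$. These variables are i.i.d. Bernoulli with parameter $p\in(0,1)$, independent of the arrivals. We write $q=1-p$. Each server removes at most one packet, from a connected queue, and several servers may serve the same queue. If $Y_i(n)$ packets are removed from queue $i$, then

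$$X(n+1)=X(n)+Z(n)-Y(n)\ge0. \tag{1}$$

This is the model of [1] with batch arrivals allowed. There the queues are recorded just after the arrivals, which adds $\lambda L$ to every mean backlog.

Define

$$\delta=K(1-q^L)-\lambda L,\qquad \varepsilon=\frac{\delta}{K(1-q^L)},\qquad \sigma^2=L\operatorname{Var}Z+Kq^L(1-q^L).$$

The load is $1-\varepsilon$.

### 1.2 Previous Work and Our Contributions

Tassiulas and Ephremides [2] proved that, for one server and symmetric Bernoulli arrivals, it is optimal to serve the longest connected queue (LCQ). Ganti, Modiano and Tsitsiklis [3] treated a bank of servers with common connectivity. For several servers with separate links, Kittipiyakul and Javidi [4] solved the two-queue case. The main theorem of [1] states that Most Balancing (MB) policies, which allocate all servers jointly, are optimal for Bernoulli arrivals. We do not use that theorem. LCSF/LCQ appears in [1] as a heuristic, with no performance guarantee.

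Server-by-server LCQ is throughput optimal [5]. Bodas et al. [6] and Ji et al. [7] analysed greedy rules of this type through large-deviation exponents, with $K=L\to\infty$ and $p$ fixed. Neely [8] obtained order-optimal mean delay for one server.

For a fixed system in heavy traffic, the drift method of Eryilmaz and Srikant [9] identifies the leading term $\sigma^2/2\delta$. Hurtado-Lange, Varma and Maguluri [10] bound the error of MaxWeight by $O(\log(1/\varepsilon))$, with a constant that depends on the system. Mean-field limits of related longest-queue models are studied in [11, 12], and a $\log(1/\varepsilon)$ law appears in [12]. Xu [13] showed that a logarithmic prediction window is necessary in an admission control problem. To our knowledge, no earlier result locates the optimal backlog of the present model with an additive error that is uniform in $L$, $K$, $p$ and the load.

Several of our tools are borrowed. Coupling by rank goes back to [2, 14], the likelihood-ratio interchange argument to [17], and the hyperbolic cosine potential to Peres, Talwar and Wieder [15]. Arnosti [16] studied priority for low-degree vertices in one-shot greedy matching.

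Our contributions are as follows.

1. For Bernoulli arrivals, LCSF/LCQ is exactly optimal among sequential policies, for all $L$, $K$, $p$ and $\lambda$ (Theorem 1).
2. For $pL\ge1$, bounded batches with $L\operatorname{Var}Z\ge\lambda$, and load in $[0.9,1)$, we give the minimum mean backlog to within $O(1)$ packets per queue (Theorem 2(a)).
3. Under the same conditions on links and arrivals, at any load below one, joint allocation and $w$ slots of foresight together save only $O(1+w)$ packets per queue over server-by-server LCQ (Theorem 2(b)). A saving of constant order per queue does occur (Proposition 1).

Section 2 defines the policies. Section 3 studies the interchange of two servers, and Section 4 proves Theorem 1. Section 5 presents Theorem 2, the main result. Sections 6 and 7 contain remarks and the conclusion. The lemmas of Section 5 are proved in the appendices.

## 2. Scheduling Policies

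We use the following notation.

- For a vector $x$, $|x|=\sum_i x_i$ and $\bar x=|x|/L$. Positive parts are taken coordinatewise.
- The *degree* of a server is the number of queues connected to it.
- $\xi(n)$ is $|Z(n)|$ minus the number of servers of positive degree. It has mean $-\delta$ and variance $\sigma^2$.
- $I(n)$ is the number of servers of positive degree that remove no packet. We call them *wasted*.

With this notation,

$$|X(n+1)|=|X(n)|+\xi(n)+I(n).$$

### 2.1 Policies With Foresight

A policy has *foresight* $w\ge0$ if its allocation in slot $n$ is a possibly randomized function of the inputs $(Z(k),G(k))$, $k\le n+w$. The case $w=0$ gives all causal policies, including MB. Define

$$J(\pi)=\limsup_{m\to\infty}\frac1m\sum_{n=1}^m E|X^\pi(n)|,$$

and let $J_w^*$ be the infimum of $J(\pi)$ over policies with foresight $w$.

### 2.2 Sequential Policies

**Definition.** In each slot, a *sequential* policy first observes the past, the current queue lengths including the new arrivals, and the degrees of the servers. It then repeatedly selects an unprocessed server, inspects its links, and irrevocably allocates or idles it. Each decision may depend on everything observed so far.

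All five heuristics simulated in [1] are sequential. Two sequential policies concern us. Both give each server to its currently longest connected queue, and idle it only if all of its connected queues are empty.

- **SLCQ** processes the servers in the fixed order $1,\dots,K$.
- **LCSF/LCQ** processes them in order of increasing degree.

Ties are broken by index. Both policies need $O(LK)$ operations per slot and no knowledge of the statistics.

## 3. Server Interchanges

### 3.1 The Preferred Order

For $x\in\mathbb Z_+^L$ and an integer $k\ge0$, put

$$h_k(x)=\sum_i(x_i-k)^+,\qquad n_k(x)=\#\{i:x_i>k\}=h_k(x)-h_{k+1}(x).$$

Write $\tilde x\preceq x$ if $h_k(\tilde x)\le h_k(x)$ for all $k$. This is weak majorization. It holds exactly when $\tilde x$ can be obtained from $x$ by permutations, removals of packets, and transfers of one packet from a longer queue to a shorter one [18]. It is therefore the preferred order of [1].

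Let $\mathcal F$ be the class of functions that are nondecreasing for $\preceq$. It contains $|x|$ and $\max_i x_i$.

### 3.2 Interchanging Two Servers

Let $T_rx$ be the vector obtained by removing one packet, if there is one, from the $r$-th longest queue. Then

$$h_k(T_rx)=h_k(x)-\mathbf 1\{n_k(x)\ge r\}. \tag{2}$$

**Lemma 1.** *If $\tilde x\preceq x$, then $T_r\tilde x\preceq T_rx$. If $r<r'$, then $T_rx\preceq T_{r'}x\preceq x$ and $T_rT_{r'}x\preceq T_{r'}T_rx$.*

*Proof.* If $h_k(\tilde x)<h_k(x)$, the inequality $h_k(T_r\tilde x)\le h_k(T_rx)$ is immediate. If the two are equal, then $n_k(\tilde x)\ge n_k(x)$ and (2) applies. The second assertion is also immediate from (2).

For the last assertion, note that $T_r$ lowers $n_k$ by at most one, and only if $n_k\ge r$. If $n_k(x)\ge r'$, then applying $T_{r'}$ first and $T_r$ second lowers $h_k$ by two, which is the most possible. If $n_k(x)<r'$, both orders lower it by $\mathbf 1\{n_k(x)\ge r\}$. ∎

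Given its degree $d\ge1$, a server is connected to a uniformly random set of $d$ queues. The smallest rank in this set has distribution

$$P_d(r)=\binom{L-r}{d-1}\Big/\binom Ld .$$

Define $\mathsf S_df(x)=\sum_rP_d(r)f(T_rx)$, and let $\mathsf S_0$ be the identity.

**Lemma 2.** *If $f\in\mathcal F$, then $\mathsf S_df\in\mathcal F$. Moreover $\mathsf S_d\mathsf S_{d'}f\le\mathsf S_{d'}\mathsf S_df$ for $d<d'$.*

*Proof.* The first claim follows from Lemma 1. For $1\le d<d'$,

$$(\mathsf S_d\mathsf S_{d'}f-\mathsf S_{d'}\mathsf S_df)(x)=\sum_{r<r'}\big[P_d(r')P_{d'}(r)-P_d(r)P_{d'}(r')\big]\big[f(T_rT_{r'}x)-f(T_{r'}T_rx)\big].$$

The ratio $\binom{L-r}{d'-1}/\binom{L-r}{d-1}$ is nonincreasing in $r$ wherever it is defined, so the first bracket is nonnegative. The second is nonpositive by Lemma 1. ∎

## 4. Optimality of LCSF/LCQ Among Sequential Policies

**Theorem 1.** *Let arrivals be Bernoulli. For all $L,K,p,\lambda$, every sequential policy $\pi$, every $f\in\mathcal F$ and every $n$,*

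$$f\big(X^{\mathrm{LCSF/LCQ}}(n)\big)\le_{st}f\big(X^\pi(n)\big),$$

*where both systems start from the same state.*

*Proof.* Indicators of the sets $\{f>c\}$ belong to $\mathcal F$, so it suffices to compare expectations of bounded $f\in\mathcal F$.

Suppose the state is $x$ and servers of degrees $d_1\le\dots\le d_m$ remain in the current slot. Their link sets are independent and uniform given everything observed. We claim that the least expected value of $f$ at the end of the slot is $\mathsf S_{d_1}\cdots\mathsf S_{d_m}f(x)$, which is the value that LCSF/LCQ achieves.

We use induction on $m$. Suppose the policy selects server $j$. Its cost-to-go afterwards is at least $\prod_{i\ne j}\mathsf S_{d_i}f\in\mathcal F$, with the factors in increasing order. By Lemma 1 the best use of server $j$ is its longest connected queue. The cost is therefore at least $\mathsf S_{d_j}\prod_{i\ne j}\mathsf S_{d_i}f(x)$. By Lemma 2, moving $\mathsf S_{d_j}$ to its sorted position cannot increase this value. The claim follows.

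Next, the map $x\mapsto Ef(x+Z(n))$ belongs to $\mathcal F$. It is symmetric and coordinatewise nondecreasing. A transfer from $i$ to $j$ with $x_i=x_j+1$ is a permutation. If $x_i\ge x_j+2$, then queue $i$ is still longer than queue $j$ after Bernoulli arrivals, so the transfer does not increase $f$.

Backward induction over the slots completes the proof. ∎

## 5. The Minimum Backlog

From now on, $C$ and $c$ denote positive constants that depend only on $B$ and may change from line to line. The same holds for $O(\cdot)$. Lemmas 3 and 5–7 assume

$$pL\ge1,\qquad 0<\varepsilon\le1/10. \tag{3}$$

### 5.1 The Exponent $\theta$

A server is *dedicated* to queue $i$ in a slot if $i$ is its only connected queue. This has probability $\mu=pq^{L-1}$. Let $D\sim\mathrm{Bin}(K,\mu)$ be independent of $Z$. Define $\theta>0$ and $\Lambda$ by

$$Ee^{\theta(D-Z)}=\big(1+\mu(e^\theta-1)\big)^K\,Ee^{-\theta Z}=1,\qquad \Lambda=\log\min\{L,1/\varepsilon\}.$$

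**Lemma 3.** *Let $a=L\log(1/q)$, so that $a\ge1$. The root $\theta$ exists, is unique, and satisfies $a/(8B)\le\theta\le4a$. Moreover,*

$$K\mu\le\lambda,\quad \lambda L\le K\le2\lambda L,\quad \varepsilon K/2\le\delta\le\varepsilon K,\quad \sigma^2\le(B+1)K,\quad|\xi(n)|\le2BL .$$

The following picture motivates the proofs. A queue far below the others is served only by its dedicated servers, so it sinks $u$ packets below them with probability about $e^{-\theta u}$. At mean queue length $\bar x$, about $Ke^{-\theta\bar x}$ servers per slot are therefore wasted. This waste keeps the system near or above the level where it falls to $\delta+\sigma^2/L$. That level is about $\Lambda/\theta$.

### 5.2 Wasted Service

**Lemma 4.** *If $\delta>0$, the SLCQ chain has a unique stationary law, $E|X(n)|$ converges to its mean, and $J(\mathrm{SLCQ})\le(B+1)L/(2\varepsilon)$.*

Call a stationary process $(X(n),Y(n),Z(n),G(n))_{n\in\mathbb Z}$ a *$w$-regime* if it satisfies the following conditions.

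- It follows (1) with feasible allocations, and $E|X(n)|<\infty$.
- Its inputs have the law of Section 1.1.
- For each $n$, the inputs of slots $k\ge n+w$ are independent of the earlier inputs together with $X(j)$, $j\le n$.

The stationary SLCQ chain is a $0$-regime. In a $w$-regime, put

$$S=|X(0)|+\sum_{k=0}^{w-1}\xi(k),\qquad I=I(0),\qquad P_*=\sup_{m\in\mathbb R}P(m\le S/L<m+1).$$

**Lemma 5.** *If $\pi$ has foresight $w$ and $J(\pi)<\infty$, there is a $w$-regime with $E|X(0)|\le J(\pi)$. In every $w$-regime,*

$$EI=\delta,\qquad ES=\frac{\sigma^2}{2\delta}+\frac{E[SI]}{\delta}+O(L),\qquad P_*\le\frac{CL\delta}{\sigma^2}.$$

The ratio $E[SI]/\delta$ is the mean backlog seen by a wasted server. The next two lemmas determine it.

**Lemma 6.** *In every $w$-regime, $E[SI]/\delta\ge L\Lambda/\theta-C(1+w)L$.*

**Lemma 7.** *If $L\operatorname{Var}Z\ge\lambda$, the stationary SLCQ chain satisfies $E[SI]/\delta\le L\Lambda/\theta+CL$.*

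### 5.3 The Main Result

**Theorem 2.** *Suppose that $1/L\le p<1$, $L\operatorname{Var}Z\ge\lambda$ and $\delta>0$. There is a constant $C$, depending only on $B$, such that the following hold for every $w\ge0$.*

*(a) If $\varepsilon\le1/10$, then*

$$\frac{\sigma^2}{2\delta}+\frac{L\Lambda}{\theta}-C(1+w)L\;\le\;J_w^*\;\le\;J(\mathrm{SLCQ})\;\le\;\frac{\sigma^2}{2\delta}+\frac{L\Lambda}{\theta}+CL .$$

*(b) For every $\varepsilon>0$, $\;J(\mathrm{SLCQ})\le J_w^*+C(1+w)L$.*

*(c) For Bernoulli arrivals, where the variance condition reads $\lambda\le1-1/L$, both statements also hold for LCSF/LCQ, with an absolute constant $C$.*

*Proof.* Since $\big|S-|X(0)|\big|\le2BwL$, Lemmas 5 and 6 give the lower bound in (a). Lemmas 4, 5 and 7 give the upper bound.

Part (b) follows from (a) when $\varepsilon\le1/10$, and from Lemma 4 otherwise.

For (c), SLCQ is sequential, so Theorem 1 gives $J_w^*\le J(\mathrm{LCSF/LCQ})\le J(\mathrm{SLCQ})$. ∎

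**Remark 1.** By Little's law, (b) bounds the loss in mean delay by $C(1+w)/\lambda$ slots. When $\lambda$ is bounded away from zero and $w$ is fixed, this is a constant number of slots, however large the optimal delay is.

### 5.4 The Order of the Gap

**Proposition 1.** *Let $K=L$ and $p=1/L$, with Bernoulli arrivals of mean $1/2$. For large $L$, every sequential policy $\pi$ satisfies $J(\pi)\ge J_0^*+cL$.*

*Proof.* By Theorem 1 we may take $\pi$ to be LCSF/LCQ. Its mean backlog is bounded, so the time average of $EI(n)$ tends to $\delta\ge0.13L$.

Every wasted server is connected to a queue that ends the slot empty. The number of servers connected to a given queue has second moment at most $2$. By the Cauchy–Schwarz inequality, the time-averaged mean number of empty queues is asymptotically at least $\delta^2/(2L)\ge cL$.

A *pattern* in a slot consists of three distinct queues $i<l$ and $k$, and two servers $j<j'$, with these properties:

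- The three queues start empty and receive $1$, $1$ and $0$ packets respectively.
- The link sets of $j$ and $j'$ are $\{i,l\}$ and $\{i,k\}$.
- No other server is connected to $i$ or $l$.

For a given triple of empty queues and a given pair of servers, this has probability at least $cL^{-4}$. By convexity, the time-averaged mean number of patterns is at least $cL^3\cdot L^2\cdot L^{-4}=cL$. Distinct patterns share none of $i,l,j,j'$.

In a pattern, LCSF/LCQ sends $j$ to $i$ and wastes $j'$. Consider a causal policy that simulates LCSF/LCQ and copies its allocation whenever the real queue is nonempty, except that in each pattern it sends $j$ to $l$ and $j'$ to $i$. Its queues never exceed the simulated ones. At the end of each slot it holds at least one packet fewer for each pattern. ∎

## 6. Final Remarks

If $pL\ge\log L$, Lemma 3 shows that the logarithmic term is $O(L)$. The system then performs like a single pooled queue, up to a constant per user. If $pL$ is bounded, the logarithmic term has order $L\log\min\{L,1/\varepsilon\}$. When this is large compared with $L$, removing a fixed fraction of it requires foresight of order $\Lambda$.

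For $K=1$, SLCQ is the policy of [2], so Theorem 2(a) also evaluates the optimum of that model.

The results have limits. We do not treat $p<1/L$, unbounded batches, asymmetric statistics or time-correlated links. For batch arrivals the guarantee is proved for SLCQ only. The constant $C$ has not been optimized, so Theorem 2 describes how the gap scales and is not a numerical estimate for small systems.

## 7. Conclusion

For Bernoulli arrivals, taking the least connected server first is the best possible sequential rule. Under the assumptions of Theorem 2, the minimum backlog in heavy traffic is a pooled-queue term plus a logarithmic reserve, up to a constant per queue. The size of the reserve is set by the servers that can reach only one queue. Server-by-server LCQ already attains this value to the same accuracy.

## Appendix A. Proofs of Lemmas 3, 4 and 5

Put $\varphi(z)=-\log Ee^{-zZ}$ and $\chi(z)=\log Ee^{zD}$. Then $\varphi$ is concave and $\chi$ is convex. For $z\ge0$,

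$$\frac\lambda B(1-e^{-Bz})\le\varphi(z)\le\lambda z,\qquad\chi(z)\le K\mu(e^z-1). \tag{4}$$

We repeatedly use a standard fact. If $W$ and $W'$ have the same law and $W'-W$ is integrable, then $E(W'-W)=0$. It follows by truncation and dominated convergence.

### A.1 Proof of Lemma 3

We have $1-q^L\ge1-1/e$. This gives the stated bounds on $K$, $\delta$, $\sigma^2$ and $\xi$. By the arithmetic-geometric mean inequality,

$$\frac{\lambda}{K\mu}=\frac{1-\varepsilon}{L}\sum_{i=0}^{L-1}q^{-i}\ge0.9\,e^{a/4}\ge e^{a/8}.$$

The convex function $\chi-\varphi$ therefore vanishes at $0$ with negative slope. It tends to infinity, since $\chi(z)/z\to K>\lambda$. Hence $\theta$ exists and is unique.

At $z=a/(8B)$ we have $\chi(z)\le\lambda e^{-Bz}(e^{Bz}-1)/B\le\varphi(z)$, so $\theta\ge z$.

Finally, $\chi(\theta)=\varphi(\theta)\le K\theta/L$ gives

$$\mu(e^\theta-1)\le e^{\theta/L}-1,\qquad\text{equivalently}\qquad\mu\sum_{i=0}^{L-1}e^{i\theta/L}\le1. \tag{5}$$

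Thus $L\mu e^{\theta/4}\le1$. Since $L\mu\ge e^{-a}$, we get $\theta\le4a$. ∎

In particular $\theta\ge c$, so constants can be absorbed into factors $e^{C\theta}$.

### A.2 Proof of Lemma 4

Let $V(x)=\sum_ix_i^2$, and consider a slot from $x$ to $x'$. The arrivals increase $V$ by at most $2\lambda|x|+B\lambda L$ in mean.

A server that serves a queue of length $m$ lowers $V$ by $2m-1$. When the current state is $y$, its longest connected queue has mean length at least $(1-q^L)\bar y$, and $|y|\ge|x'|$. Hence

$$E[V(x')-V(x)\mid x]\le2\lambda|x|+B\lambda L-\frac{2K(1-q^L)}{L}E\big[|x'|\bigm|x\big]+E\big[|Y|\bigm|x\big].$$

Since $|x'|\ge|x|-K$, the drift is at most $-2\delta|x|/L$ plus a term that does not depend on $x$.

With positive probability all links are ON and all batches take their least value, which is below $K/L$. So the empty state is aperiodic and reachable from every state. The Foster–Lyapunov theorem [19, Theorem 14.0.1] now gives a unique stationary law with finite mean, and convergence of $E|X(n)|$ to that mean.

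In stationarity $E|Y|=\lambda L$, and the display gives $2\delta E|x|/L\le(B+1)\lambda L$. ∎

### A.3 Proof of Lemma 5

Shift the process by a time chosen uniformly from $\{1,\dots,m\}$. The resulting laws are tight because $J(\pi)<\infty$, and any subsequential limit is stationary. All variables are discrete, so feasibility and independence pass to the limit. Fatou's lemma bounds the mean.

In a $w$-regime, the next value of $S$ is $S'=S+\xi+I$, where $\xi=\xi(w)$ is independent of $S$. Stationarity of $S$ gives $EI=\delta$. Stationarity of $S^2$ gives

$$2\delta\,ES=2E[SI]+\sigma^2+\delta^2+E[I(2\xi+I)].$$

The last two terms are $O(L\delta)$.

Fix $m$. Let $\Phi$ be the convex nondecreasing function with $\Phi''=1$ on $[(m-2B)L,(m+1+2B)L]$ and $\Phi''=0$ elsewhere, normalized so that $0\le\Phi'\le(4B+1)L$. Then

$$0=E[\Phi(S')-\Phi(S)]\ge E[\Phi(S+\xi)-\Phi(S)]\ge-(4B+1)L\delta+\tfrac12\sigma^2P(m\le S/L<m+1).\qquad∎$$

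## Appendix B. Proof of Lemma 6

Write $s=S/L$ and $\xi=\xi(w)$. Let $D_i(k)$ count the servers dedicated to queue $i$ in slot $k$, and let $U_i(k)$ count the wasted ones among them. Let $Q_i$ be the number of other servers that serve queue $i$ in slot $0$. Put

$$y_i=X_i(0)+\sum_{k=0}^{w-1}\big(Z_i(k)-D_i(k)\big),\qquad r_i=y_i+Z_i(w)-D_i(w),\qquad\tilde U_i=\sum_{k=0}^wU_i(k).$$

One slot later, $y_i$ becomes $y_i'=r_i+U_i(0)-Q_i$. Since $X_i(w)\ge0$ and $X_i(w+1)\ge0$,

$$y_i\ge-\tilde U_i,\qquad r_i\ge-\tilde U_i,\qquad y_i'\ge U_i(0)-\tilde U_i. \tag{6}$$

Also $\sum_i\tilde U_i\le\tilde I:=\sum_{k=0}^wI(k)$.

**Step 1: a test function.** Let $f(y)=e^{-\theta y^+}$ and $\Phi=e^{-s}\sum_if(y_i)$. This variable is bounded. Since $e^{-I/L}\ge1-I/L$ and $f\le1$, its next value satisfies

$$\Phi'\ge e^{-s-\xi/L}\Big(\sum_if(y_i')-I\Big).$$

By (6), $r_i^+-(y_i')^+\ge Q_i-\tilde U_i$. Convexity of the exponential then gives

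$$f(y_i')\ge f(r_i)+\theta Q_if(r_i)-\theta\tilde U_i .$$

Condition on $X(0)$ and the inputs before slot $w$. We claim that

$$E\big[e^{-\xi/L}f(r_i)\big]\ge f(y_i)-e^{C\theta}E\tilde U_i. \tag{7}$$

If $y_i<0$, this is trivial because $\tilde U_i\ge1$. Let $y_i\ge0$.

The variable $e^{\theta(D_i(w)-Z_i(w))}$ has mean one. Tilting by it does not increase the mean of $Z_i(w)$, and it makes each server more likely to have positive degree. So $\xi$ has negative mean under the tilt. Jensen's inequality gives $E[e^{-\xi/L}e^{-\theta r_i}]\ge f(y_i)$.

It remains to bound the part where $r_i<0$. Reveal the servers one at a time. Once the number of dedicated servers exceeds $y_i+Z_i(w)$, the number still to come is stochastically at most $D$. Hence

$$E[e^{-\theta r_i};r_i<0]\le e^{\theta+\chi(\theta)}P(r_i<0)\le e^{(B+1)\theta}E\tilde U_i .$$

This proves (7). Since $E\Phi'=E\Phi$, we obtain

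$$E\Big[e^{-s}\Big(I+\sum_iQ_if(r_i)\Big)\Big]\le e^{C\theta}E\big[e^{-s}\tilde I\big]. \tag{8}$$

**Step 2: servers of degree two.** Let $x=X(-w)$. This vector is independent of $G(0)$, and $r_i\le x_i+(2w+1)B$.

A server with link set $\{i,l\}$ in slot $0$ is either wasted or serves one of those two queues. It therefore contributes at least $e^{-\theta(2w+1)B}e^{-\theta\max(x_i,x_l)}$ to $I+\sum_iQ_if(r_i)$. Each such link set has probability $p^2q^{L-2}\ge L^{-2}e^{-a}$.

Order the coordinates as $x_{(1)}\le\dots\le x_{(L)}$, and put $\theta'=\theta L/(L-1)$. The arithmetic-geometric mean inequality gives

$$\sum_{i<l}e^{-\theta\max(x_i,x_l)}=\sum_{k=2}^L(k-1)e^{-\theta x_{(k)}}\ge\frac{(L-1)^2}{e}\,e^{-\theta'\bar x}.$$

The values of $s$ and $\bar X$ at times between $-w$ and $w$ differ from one another by $O(1+w)$. So (8), stationarity and $a\le8B\theta$ yield

$$K\,Ee^{-(1+\theta')s}\le e^{C\theta(1+w)}E[Ie^{-s}]. \tag{9}$$

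**Step 3: conclusion.** Stationarity of $e^{-s}$ reads

$$E\big[e^{-s-\xi/L}(1-e^{-I/L})\big]=Ee^{-s}\,\big(Ee^{-\xi/L}-1\big).$$

Both $\xi/L$ and $I/L$ are bounded by $2B$. Therefore

$$E[Ie^{-s}]\le C(\delta+\sigma^2/L)\,Ee^{-s}\le CKe^{-\Lambda}Ee^{-s}. \tag{10}$$

By (9) and (10), there is $m=\Lambda/\theta'-C(1+w)$ such that $e^{\theta'm}Ee^{-(1+\theta')s}\le\frac12Ee^{-s}$. Thus $E[e^{-s};s<m]\le\frac12Ee^{-s}$, and

$$Ee^{-s}\le2E[e^{-s};s\ge m]\le CP_*e^{-m}.$$

Lemma 5 gives $(\delta+\sigma^2/L)P_*\le C\delta$. The first inequality in (10) now yields $E[Ie^{-s}]\le C\delta e^{-m}$.

Jensen's inequality for the probability density $I/\delta$ gives $E[sI]/\delta\ge m-C$. Finally, $\Lambda/\theta'\ge\Lambda/\theta-C$ because $\Lambda\le\log L$. ∎

## Appendix C. Queue Imbalance Under SLCQ

Appendices C–E assume (3) and $L\operatorname{Var}Z\ge\lambda$. Let $x$ have the stationary law of SLCQ.

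It is convenient to allow negative lengths during the service phase. Each server of positive degree then *hits*, that is, decrements, its longest connected queue, whatever the sign of its length. Let $v$ be the vector at the end of the slot. The positive parts evolve exactly as under SLCQ, so

$$x'=v^+,\qquad I=|v^+|-|v|,\qquad\bar v=\bar x+\xi/L\ge\bar x-2\lambda .$$

Define $\Gamma_t(y)=\sum_i\cosh t(y_i-\bar y)$.

**Lemma C.1.** *There are constants $0<t\le t_0\le1/B$ and $M$, depending only on $B$, such that with $\gamma=t/400$,*

$$E\big[e^{-\gamma\bar x}\,\Gamma_{t_0}(v)\big]\le CLP_*,\qquad E\big[e^{-\gamma\bar x};\Gamma_t(v)>ML\big]\le CL^{-4B-15}P_* .$$

*Proof.* We first estimate single steps from a vector $y$, for any $t\le t_0$ with $t_0$ small. Write $u_i=y_i-\bar y$, $s_i=\sinh tu_i$ and $c_i=\cosh tu_i$. A bar denotes the average over $i$.

**Arrivals.** Taylor's theorem gives

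$$\Gamma_t(y+Z(n))\le\Gamma_t(y)+\sum_ib_iZ_i(n),\qquad b_i=t(s_i-\bar s)+Ct^2(c_i+\bar c). \tag{11}$$

Here $\sum_ib_i=2Ct^2\Gamma_t(y)$.

**One server.** Similarly,

$$\Gamma_t(y-e_i)\le\Gamma_t(y)-t(s_i-\bar s)+Ct^2(c_i+\bar c).$$

By symmetry and convexity, $\Gamma_t(y-e_i)$ is smaller when $y_i$ is larger. For an upper bound we may therefore let a server of degree at least two hit the longer of two randomly chosen connected queues. Each queue is then hit with probability at most $2/L$.

Since $pL\ge1$, the degree is at least two with probability at least $1/6$. The mean of $s_i-\bar s$ over the queue that is hit is therefore at least

$$\frac1{12L^2}\sum_{i,l}|s_i-s_l|\ge\frac1{12L}\sum_i|s_i-\sinh tm|,$$

where $m$ is a median of the $u_i$.

Suppose $m>0$; the case $m<0$ is symmetric. For $u\le m$ we have $\sinh tm-\sinh tu\ge\frac{m-u}{2m}\sinh tm$. Also $\sum_i(m-u_i)^+\ge Lm$. Hence $\sum_i|s_i-\sinh tm|\ge\frac L2\sinh tm$. By the triangle inequality, which also covers $m=0$,

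$$3\sum_i|s_i-\sinh tm|\ge\sum_i|s_i|\ge\Gamma_t(y)-L .$$

For $t_0$ small, the vector $y'$ after one server therefore satisfies

$$E\Gamma_t(y')\le\Big(1-\frac t{72L}\Big)\Gamma_t(y)+1. \tag{12}$$

**Truncation.** The vector $v^+$ is obtained from $v$ by continuously raising the smallest coordinates. The derivative of $\Gamma_t$ in such a coordinate is $t(s_i-\bar s)\le0$. So $\Gamma_t(v^+)\le\Gamma_t(v)$.

**The first bound.** Since $K\ge\lambda L$, we can choose $t_0$ so that (11) and (12) give

$$E[\Gamma_t(v)\mid x]\le e^{-t\lambda/100}\Gamma_t(x)+K. \tag{13}$$

Also $e^{-\gamma\bar x'}\le e^{2\gamma\lambda}e^{-\gamma\bar x}$. For $\gamma\le t_0/400$, the function $e^{-\gamma\bar x}\Gamma_{t_0}(x)$ thus contracts in mean by the factor $e^{-t_0\lambda/200}$, up to an added term $CKe^{-\gamma\bar x}$. Iteration and Fatou's lemma give

$$E\big[e^{-\gamma\bar x}\Gamma_{t_0}(x)\big]\le CL\,Ee^{-\gamma\bar x}\le CLP_*. \tag{14}$$

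One more application of (13) proves the first bound.

**The second bound.** Put $N=4B+19$, $t=t_0/(5N)$ and $n=\lceil100\log L/(t\lambda)\rceil$. Consider $n$ consecutive slots that start from a stationary state $x^0$, the last being the slot from $x$ to $v$.

Let $\mathcal B$ be the event that $\Gamma_{t_0}>L^N$ at $x^0$ or after some single step in this window. There are at most $CL^2$ such vectors. At each of them, $\Gamma_{t_0}$ has conditional mean at most $C\Gamma_{t_0}(x^0)$. So

$$P(\mathcal B\mid x^0)\le CL^{2-N}\Gamma_{t_0}(x^0).$$

While $\Gamma_{t_0}\le L^N$, every $c_i$ at parameter $t$ is at most $L^{1/5}$. The numbers $b_i$ and the one-server increments of $\Gamma_t$ are then $O(L^{1/5})$. For $0<\kappa\le L^{-1/2}$, (11) and (12) therefore imply

$$Ee^{\kappa\Gamma_t(y+Z(n))}\le e^{\kappa[(1+Ct^2\lambda)\Gamma_t(y)+C\lambda L]},\qquad Ee^{\kappa\Gamma_t(y')}\le e^{\kappa[(1-t/(72L))\Gamma_t(y)+C]}.$$

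Apply these backwards from $v$, starting with $\kappa=L^{-1/2}$. Each slot multiplies the coefficient of $\Gamma_t$ by at most $e^{-t\lambda/100}$, and $\Gamma_t(x^0)\le L^{6/5}$ outside $\mathcal B$. We obtain

$$E\big[e^{\Gamma_t(v)/\sqrt L};\mathcal B^c\bigm|x^0\big]\le e^{C\sqrt L}.$$

For $M$ large, $P(\Gamma_t(v)>ML,\,\mathcal B^c\mid x^0)\le e^{-\sqrt L}$.

Finally, $e^{-\gamma\bar x}\le e^{2\gamma\lambda n}e^{-\gamma\bar x^0}\le CLe^{-\gamma\bar x^0}$. Together with (14), this bounds the required expectation by $C(L^{4-N}+Le^{-\sqrt L})P_*$. ∎

## Appendix D. A Test Function for One Queue

In this appendix $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a large constant depending only on $B$. In particular $L$ is large.

**Lemma D.1.** *There is a constant $\tau\in(0,1/10]$ such that, for $1/(16B)\le z\le\theta/2$,*

$$\chi(z+\tau\theta)\le(1-2\tau)\varphi(z)\qquad\text{and}\qquad Ee^{(z+\tau\theta)D-(1-\tau)zZ}\le1-c\lambda .$$

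*Proof.* By (4), $\varphi(z)\ge c\lambda$. By concavity, $\varphi((1-\tau)z)\ge(1-\tau)\varphi(z)$. So the first inequality implies the second.

Keeping only the terms with $i\ge0.8L$ in (5) gives $K\mu\le C\lambda e^{-0.8\theta}$. Hence $\chi(z+\tau\theta)\le C\lambda e^{-\theta/5}\le\varphi(z)/2$ whenever $\theta$ exceeds a constant $\theta_1$.

If $\theta\le\theta_1$, then (5) gives $\chi(\theta)=(1+O(1/L))K\mu(e^\theta-1)$. By concavity, $\varphi(z)\ge(z/\theta)\chi(\theta)$. Therefore

$$\frac{\chi(z+\tau\theta)}{\varphi(z)}\le(1+O(1/L))\,\frac{\theta\,(e^{z+\tau\theta}-1)}{z\,(e^\theta-1)}.$$

At $\tau=0$ the last fraction is below one on the compact set of admissible $(z,\theta)$. It suffices to take $\tau$ small and $L$ large. ∎

With $t$ and $M$ from Lemma C.1, choose $C_0$ so that $16BMe^{-t(u-1)}\le C_0/(u(u+1))$ for all $u\ge1$. Put

$$\alpha=\min\{\Lambda,\theta(1-1/\Lambda)\},\qquad A=4C_0/\tau,\qquad\rho(u,n)=\exp\Big(C_0\theta\Big(\frac1u-\frac1{u+n}\Big)\Big).$$

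Note that $1/(16B)\le\alpha\le\log L$. For a large constant $u_0\ge A$, define

$$\psi(u)=e^{\alpha(u+A/u)}\quad(u\ge u_0),\qquad\psi(u)=\psi(u_0)\quad(u<u_0).$$

On $(u_0,\infty)$ we have $(1-\tau)\alpha\le(\log\psi)'\le\alpha$ and $0\le(\log\psi)''\le\alpha$. For all $u$,

$$e^{\alpha u}\le\psi(u)\le e^{\alpha(\max(u,u_0)+1)}.$$

Let $u_1=u_0+B+1$.

**Lemma D.2.** *For $u\ge u_1$,*

$$E[\rho(u-Z,D)\,\psi(u-Z+D)]\le(1-c\lambda/\Lambda)\,\psi(u). \tag{15}$$

*Moreover, there is $z_*>0$ with $\chi(z_*)\le\lambda\alpha$ such that $\rho(u,n)\psi(u+n)\le e^{z_*n}\psi(u)$ for all $u\ge u_0$ and $n\ge0$.*

*Proof.* **Case $\alpha\le\theta/2$.** For $u_0$ large, $\rho(u,n)\le e^{\tau\theta n}$. Also $\psi(u-Z+D)\le\psi(u)e^{\alpha D-(1-\tau)\alpha Z}$. Lemma D.1 gives both claims, with $z_*=\alpha+\tau\theta$.

**Case $\alpha>\theta/2$.** Now $C_0\theta\le\tau A\alpha/2$. The second claim holds with $z_*=\alpha$, because $\chi(\alpha)\le\varphi(\alpha)$.

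The logarithm of $\rho(u-Z,D)\psi(u-Z+D)/\psi(u)$ equals

$$\alpha(D-Z)+A\alpha\Big(\frac1{u-Z}-\frac1u\Big)-(A\alpha-C_0\theta)\Big(\frac1{u-Z}-\frac1{u-Z+D}\Big).$$

Let $H$ be a constant chosen below, and take $u_0$ large in terms of $H$. The expression is then at most $\alpha(D-Z)+\beta V$, where

$$\beta=A\alpha/u^2\le\tau\theta/4,\qquad V=(1+\tau)Z-(1-\tau)\min(D,H).$$

The function $m(z,\beta)=Ee^{z(D-Z)+\beta V}$ is convex, and $m(\theta,0)=1$.

To bound $m(\theta,\theta/2)$, split according to whether $D\le H$. By Lemma D.1 with $z=\theta/2$, the part $D\le H$ is at most $1-c\lambda$. For the other part, note that

$$E[e^{\theta(D-Z)};D\ge1]=1-P(D=0)e^{-\varphi(\theta)}\le K\mu+\varphi(\theta)\le\lambda(1+\theta).$$

So the part $D>H$ is at most $\lambda(1+\theta)e^{-\theta((1-\tau)H-2B)/2}$. Since $\theta\ge1/(8B)$, a large constant $H$ makes $m(\theta,\theta/2)\le1$. By convexity, $m(\theta,\beta)\le1$.

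Next, $\beta V\le\tau\theta Z/2$, so Lemma D.1 gives $m(\theta/2,\beta)\le1-c\lambda$. Finally, $\alpha$ is a convex combination of $\theta$ and $\theta/2$ with weight at least $2/\Lambda$ on $\theta/2$. This proves (15). ∎

## Appendix E. Proof of Lemma 7

We must show that $E[\bar xI]\le\delta(\Lambda/\theta+C)$. Since $\sigma^2\ge\lambda\ge1/(2L)$, Lemma 5 gives $P_*\le CL^2\delta$.

**Step 1: very high levels.** If $I>0$, some coordinate of $v$ is negative, so $\Gamma_{t_0}(v)\ge ce^{t_0\bar x}$. Also $I\le2BL$. Lemma C.1 then gives, for $\ell\ge0$,

$$E[\bar xI;\bar x\ge\ell]\le CLe^{-t_0\ell/4}E\big[e^{-\gamma\bar x}\Gamma_{t_0}(v)\big]\le C\delta L^4e^{-t_0\ell/4}. \tag{16}$$

Suppose $\Lambda<\Lambda_0$. If $L$ is bounded, (16) with $\ell=0$ proves the lemma. If $1/\varepsilon$ is bounded, Lemmas 4 and 5 prove it. So assume $\Lambda\ge\Lambda_0$.

Put $\ell_1=\lceil16\log L/t_0\rceil$. By (16), the levels $\bar x\ge\ell_1$ contribute at most $C\delta$.

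**Step 2: the typical event.** Let

$$\mathcal T=\{\Gamma_t(v)\le ML,\ |\xi+\delta|\le L^{3/4}\},\qquad\Delta=\xi/L .$$

Lemma C.1 and Hoeffding's inequality give

$$E[e^{-\gamma\bar x};\mathcal T^c]\le CL^{-4B-15}P_*. \tag{17}$$

On $\mathcal T$ we have $|\Delta|\le Ce^{-\Lambda/4}$. We may therefore assume that $|\Delta|\le1$ and $\alpha|\Delta|\le1$ there.

Condition on $x$ and the arrivals, and fix a queue $i$. Its *depth* during the service phase is $\bar x$ minus its current length. Call a server step *regular* if, when queue $i$ has depth $u\ge1$, at most $2MLe^{-t(u-1)}$ queues are no longer than $i$. Lengths only decrease during service, so on $\mathcal T$ every step at depth at least $1$ is regular.

A server can hit $i$ only if it is connected to $i$ and to no longer queue. A dedicated server always hits it. In a regular step, the probability of a hit therefore lies between $\mu$ and

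$$\mu\exp\big(2aMe^{-t(u-1)}\big)\le\mu\exp\Big(\frac{C_0\theta}{u(u+1)}\Big).$$

Suppose the queue has depth $u\ge1$ and $K'$ servers remain. Multiplying these bounds along each sequence of hits and misses gives

$$P(\mathcal T,\ \text{exactly }n\text{ further hits})\le\rho(u,n)\,P(\mathrm{Bin}(K',\mu)=n). \tag{18}$$

**Step 3: drift before truncation.** Fix an integer $\ell$ with $u_0\le\ell<\ell_1$, and define

$$g(s)=e^{-2\alpha\sqrt{1+(s-\ell)^2}},\qquad F(y)=g(\bar y)\sum_i\psi(\bar y-y_i).$$

We show that

$$E[F(v);\mathcal T\mid x]\le F(x)\big(1+C\Lambda P(\mathcal T^c\mid x)\big)+e^{C\alpha}Kg(\bar x). \tag{19}$$

Let $h(u,s)=\psi(u+s)g(\bar x+s)$. For queue $i$, put $u=\bar x-x_i$ and $u'=\bar x-v_i$. Its terms in $F(x)$ and $F(v)$ are $h(u,0)$ and $h(u',\Delta)$. The function $\log h$ is $3\alpha$-Lipschitz in $s$. All expectations in this step are conditional on $x$.

*Deep queues, $u\ge u_1$.* Let $k=\partial_s\log h(u,0)$, so that $|k|\le3\alpha$. On $\mathcal T$,

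$$h(u',\Delta)\le h(u',0)+h(u,0)\big(k\Delta+C\Lambda^2\Delta^2\big)+C\Lambda e^{-\Lambda/4}\,\mathbf 1\{u'\ne u\}\big(h(u',0)+h(u,0)\big).$$

We bound the mean of each of the three terms on $\mathcal T$.

- By (18) and (15), the first is at most $(1-c\lambda/\Lambda)h(u,0)$.
- We have $|E\Delta|+E\Delta^2\le C\lambda e^{-\Lambda}$ and $|\Delta|\le2B$. So the second is at most $h(u,0)\big(C\Lambda^2\lambda e^{-\Lambda}+C\Lambda P(\mathcal T^c\mid x)\big)$.
- Removing the outcome $Z=D=0$ from (15) gives $E[\psi(u');\mathcal T,u'\ne u]\le(\lambda+K\mu)\psi(u)$. Also $P(u'<u)\le\lambda$, and $\psi(u)\le\psi(u')$ when $u'>u$. So the third is at most $C\Lambda e^{-\Lambda/4}\lambda\,h(u,0)$.

For $\Lambda_0$ large, the gain $c\lambda/\Lambda$ absorbs the other terms proportional to $\lambda$. The total is at most $h(u,0)\big(1+C\Lambda P(\mathcal T^c\mid x)\big)$.

*Shallow queues, $u<u_1$.* Let $N_i$ be the number of hits on queue $i$. Let $r\in[u_1,u_1+1)$ differ from $u$ by an integer. On $\mathcal T$,

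$$h(u',\Delta)\le h(u,0)+e^{C\alpha}g(\bar x)\big(|\Delta|+N_i\big)+Cg(\bar x)\psi(u')\mathbf 1\{u'>r\}.$$

Apply (18) from the moment the depth reaches $r$, and use the second part of Lemma D.2. This gives

$$E[\psi(u');\mathcal T,u'>r]\le\psi(r)E[e^{z_*D};D\ge1]\le\psi(r)\big(e^{\lambda\alpha}-1+K\mu\big)\le\lambda e^{C\alpha}.$$

Since $LE|\Delta|\le2K$, $\sum_iN_i\le K$ and $\lambda L\le K$, summing over the queues proves (19).

**Step 4: the effect of truncation.** On $\mathcal T$, pass from $v$ to $v^+$ by continuously raising the smallest coordinates. The total amount added is $I$. Let $y$ be an intermediate vector and $d=\bar y-\min_iy_i$. Then

$$\bar x-1\le\bar y\le\bar x+1+2B,\qquad d\ge\bar y .$$

Per unit added, the derivative of $F$ is at most

$$g(\bar y)\Big(\frac{3\alpha}L\sum_i\psi(\bar y-y_i)-\psi'(d)\Big).$$

At most $2MLe^{-t(d/2-2B)}$ indices satisfy $\bar y-y_i>d/2$. Hence, when $d$ exceeds a suitable constant, the average of $\psi(\bar y-y_i)$ is at most $\psi(d)/12$. In that case the derivative is at most $-\alpha g(\bar y)\psi(d)/4$. For smaller $d$ it is at most $e^{C\alpha}g(\bar x)$.

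If $\ell\le\bar x<\ell+1$, then $g(\bar y)\psi(d)\ge e^{\alpha(\ell-4B-7)}$. Thus, on $\mathcal T$,

$$F(v^+)\le F(v)+e^{C\alpha}Kg(\bar x)-c\,e^{\alpha(\ell-4B-7)}\,I\,\mathbf 1\{\ell\le\bar x<\ell+1\}. \tag{20}$$

**Step 5: stationarity.** For $y\ge0$, every depth $\bar y-y_i$ is at most $\bar y$. Since $\ell\ge u_0$, $e^\alpha\le L$ and $e^{\gamma\ell}\le CL$,

$$F(y)\le Le^{\alpha(\ell+1)}e^{-\alpha|\bar y-\ell|}\le CL^3e^{\alpha\ell}e^{-\gamma\bar y}.$$

In particular $F$ is bounded on $\mathbb Z_+^L$, so $EF(v^+)=EF(x)$. Also $Eg(\bar x)\le CP_*$.

Combine (19) and (20). On $\mathcal T^c$, bound $F(x)$ and $F(v^+)$ by the last display, and bound $I$ by $2BL$. The result is

$$E[I;\ell\le\bar x<\ell+1]\le e^{C\alpha-\alpha\ell}KP_*+CL^{4B+11}E[e^{-\gamma\bar x};\mathcal T^c].$$

By (17) and $P_*\le CL^2\delta$, the last term is at most $C\delta L^{-2}$.

Since $\sigma^2\ge\lambda$ and $\sigma^2\ge cKe^{-a}$, we have $K/\sigma^2\le C\min\{L,e^a\}$. Lemma 5 and $P_*\le1$ then give

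$$\frac{KP_*}{\delta}\le C\min\Big\{\frac1\varepsilon,\ L\min\{L,e^a\}\Big\}\le e^{\Lambda+C\alpha},$$

where we used $\alpha\ge c\min\{\Lambda,a\}$.

Choose an integer $\ell_0\ge u_0$ of the form $\Lambda/\alpha+O(1)$, large enough that

$$E[I;\ell\le\bar x<\ell+1]\le\delta\big(e^{-\alpha(\ell-\ell_0)}+CL^{-2}\big)\qquad\text{for }\ell_0\le\ell<\ell_1 .$$

Using $EI=\delta$ and Step 1,

$$E[\bar xI]\le\ell_0\delta+\delta\sum_{\ell_0\le\ell<\ell_1}(\ell+1-\ell_0)\big(e^{-\alpha(\ell-\ell_0)}+CL^{-2}\big)+C\delta\le\delta(\Lambda/\alpha+C).$$

By the definition of $\alpha$, $\Lambda/\alpha\le\Lambda/\theta+C$. This proves the lemma. ∎
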